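# Growth optimal investment with small costs and short trading periods: the first order term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, how much growth is lost to a proportional cost $\lambda$ when trades occur every $\delta$ time units. The market is IID and has a bond and any number of assets whose returns are linear in bounded factor returns. The covariance matrix may be singular. Portfolios lie in a compact convex set, and we assume a nondegeneracy condition that defines an integer $r\ge1$, the depth of the market. As $\delta,\lambda\to0$ at arbitrary relative speeds, the loss is
$$(1+o(1))\,\lambda^{\alpha}\,\Phi(\delta\lambda^{-\beta}),\qquad \alpha=1-\frac1{2^{r+1}-1},\quad \beta=\frac{2^r}{2^{r+1}-1},$$
where $\Phi$ is the value of a convex problem on $r$ coupled scales. The number $\Phi(0)$ is also the exact constant for continuous trading in the Brownian market. We compute $\Phi$ for the two-asset symmetric binomial market, and the exact loss coefficient for a three-asset market when $\lambda=o(\delta^{7/4})$.

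## 1 Introduction

An investor who pays for every trade accumulates wealth more slowly than one who trades for free. This paper asks how large the gap is when both the cost $\lambda$ and the time $\delta$ between trades are small.

Without costs, the growth optimal policy in an IID market restores the log-optimum portfolio in every period [3, 12]. Iyengar [10] formulated the discrete time problem with proportional costs and showed that it has a stationary optimal policy. His computations for a two-asset binomial market gave a loss close to a multiple of $\lambda^{0.75}$. He left open the problem of finding first order expansions in $\delta$ and $\lambda$.

More is known in continuous time. Taksar, Klass and Assaf [17] solved the two-asset problem. The loss there has order $\lambda^{2/3}$ and its coefficient is known [7]; see [11, 15] for the consumption problem. Soner and Touzi [16], and Possamaï, Soner and Touzi [14] for several assets, identified the coefficient by homogenization. Cai, Rosenbaum and Tankov [4] obtained lower bounds for tracking problems from linear programs. In all these works the deviation from the target has a single small scale.

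With restricted trading dates, Bayer and Veliyev [2] solved a two-asset binomial model under an integrality condition and found a loss that is linear in $\lambda$. Gang and Choi [6] obtained joint asymptotics for one stock traded at Poisson times.

The single scale description fails when some assets are redundant, as a leveraged fund is when its underlying stock is traded. Goodman and Ostrov [9] discovered this for a stock and an option. Their formal expansion has several scales and gives the exponent $6/7$. Such exponents can be guessed by balancing orders of magnitude. The first order term is harder, because one trade can correct errors on several scales at once. The scales therefore stay coupled in the limit, and their costs do not add.

Our contributions, under the assumptions of Section 2, are the following.

(a) We prove that the loss has a first order term and identify it, for any number of assets and scales and with no relation between $\delta$ and $\lambda$. The proof also gives nearly optimal stationary randomized policies.

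(b) We obtain the exact small cost constant for continuous trading in Brownian markets whose covariance matrix may be singular.

(c) For the two-asset market of [10] we give the first order term in closed form.

(d) For a bond, a stock and an inverse fund we compute the loss when $\lambda=o(\delta^{7/4})$. In the limit problem the slow coordinate is Gaussian and needs no barrier.

Optimizing over stationary laws is a classical device, used for small costs in [4, 8]. We combine it with optimal transport duality [18]. The class of limiting gradients that appears below is familiar from reiterated homogenization [1].

Section 2 describes the model. Section 3 states the general results and Section 4 solves two examples. Section 5 lists the limitations. All proofs are in the Appendix.

## 2 Problem formulation

There are $m$ assets, and the first is a bond. The price relative of asset $i$ over period $n$ is
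$$X_n(i)=1+\sigma_i^TY_n,$$
where $\sigma_1=0$ and the vectors $\sigma_i$ span $\mathbf R^d$. The factor returns $Y_n$ are IID. Their law is given for every small $\delta>0$, and as $\delta\to0$,
$$|Y|\le C\sqrt\delta,\qquad \mathbf EY/\delta\to\theta,\qquad Y/\sqrt\delta\Rightarrow\xi,\qquad \mathbf E\xi\xi^T=I. \tag{1}$$
Thus $\xi$ is bounded and centered. The concave function $\delta^{-1}\mathbf E\log(1+s^TY)$ converges locally uniformly to $s^T\theta-|s|^2/2$, so its maximizer $\theta_\delta$ tends to $\theta$.

Trading a dollar of asset $i$ costs $\lambda\kappa_i$, where $\kappa_1\ge0$ and the other $\kappa_i$ are positive. Put $\|u\|=\sum_i\kappa_i|u(i)|$. This is a norm on differences of portfolios. As in [10], moving from portfolio $b$ to portfolio $z$ multiplies wealth by the solution $w=w(b,z)$ of
$$w+\lambda\|wz-b\|=1. \tag{2}$$

In period $n$ the investor moves from $b_n$ to some $z_n\in\mathcal K$. Here $\mathcal K$ is a fixed compact convex subset of the hyperplane $\sum_ib(i)=1$. It may allow short positions, and it contains $b_1$. The choice of $z_n$ may depend on the past and may be randomized. The market then produces $b_{n+1}=z_n\circ X_n$, where $(z\circ X)(i)=z(i)X(i)/z^TX$. The optimal growth rate per unit time and the loss are
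$$g(\delta,\lambda)=\sup\ \liminf_{n\to\infty}\frac1{n\delta}\sum_{k=1}^n\mathbf E\log\big(w(b_k,z_k)\,z_k^TX_k\big),\qquad \ell(\delta,\lambda)=g(\delta,0)-g(\delta,\lambda).$$

For $s\in\mathbf R^d$ define
$$\Pi_j(s)=\Big\{b\in\mathbf R^m:\ \sum_ib(i)q(\sigma_i)=q(s)\text{ for all polynomials }q\text{ of degree at most }j\Big\}.$$
The set $\Pi_1(\theta_\delta)$ consists of the log-optimum portfolios. The higher conditions are the analog of matching gamma and higher derivatives in option hedging.

**Assumption.** There is an integer $r\ge1$, the *depth*, such that

- (A1) $\Pi_r(\theta)$ meets the interior of $\mathcal K$ in the hyperplane;
- (A2) $\Pi_{r+1}(\theta)$ does not meet $\mathcal K$;
- (A3) $\Pi_r(\theta_\delta)\neq\emptyset$ for all small $\delta$.

Condition (A3) follows from (A1) if $\theta_\delta=\theta$. It also holds if no nonzero polynomial of degree at most $r$ vanishes at every $\sigma_i$. Here are two examples, both with $\theta\notin\{\sigma_1,\dots,\sigma_m\}$.

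1. Suppose no asset is redundant, so $m=d+1$, and the point of $\Pi_1(\theta)$ is interior to $\mathcal K$. Then $r=1$. Indeed, taking $q$ to be the square of a barycentric coordinate shows that a point of $\Pi_2(\theta)$ would satisfy $b(i)=b(i)^2$ for every $i$.
2. Suppose $d=1$, the $\sigma_i$ are distinct, and the vector of Lagrange interpolation weights at $\theta$ is interior to $\mathcal K$. Then $r=m-1$.

## 3 Results for general IID markets

We first remove time from the problem. Let $P$ be the transition kernel $z\mapsto z\circ X$, and let $\mathcal W$ be the transport distance with cost $\|z-b\|$. Write $x_1=\sum_iz(i)\sigma_i-\theta_\delta$ for the error in factor exposure.

**Lemma 1** *As $\delta,\lambda\to0$ we have $\ell(\delta,\lambda)=(1+o(1))V(\delta,\lambda)$, where*
$$V(\delta,\lambda)=\inf_\mu\Big\{\frac12\int|x_1|^2d\mu+\frac\lambda\delta\,\mathcal W(\mu,\mu P)\Big\} \tag{3}$$
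*and $\mu$ ranges over probability laws on $\mathcal K$. Given $\mu$, draw $z_1$ from $\mu$ and thereafter trade according to an optimal coupling of $\mu P$ with $\mu$. This policy loses $1+o(1)$ times the expression in braces.*

Next we choose coordinates. Regard polynomials as functions on $\{\sigma_1,\dots,\sigma_m\}$. Let $\varphi_1(s)=s$. For $2\le j\le r$, let $\varphi_j$ be a vector of monomials of degree $j$ such that the components of $1,\varphi_1,\dots,\varphi_j$ form a basis of the polynomial functions of degree at most $j$. Put
$$x_j=\sum_iz(i)\varphi_j(\sigma_i)-\varphi_j(\theta_\delta),\qquad 1\le j\le r.$$
Complete these to affine coordinates $x\in\mathbf R^{m-1}$ by a block $x_{r+1}$ of fixed linear functions of $z$. This block may be empty. Let $\mathcal Z$ be the set of values of $x_{r+1}$ on $\Pi_r(\theta)\cap\mathcal K$. We write $x_{\le j}=(x_1,\dots,x_j)$, and similarly $x_{<j}$ and $x_{>j}$.

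**Lemma 2** *The vector $\xi_\delta=\delta^{-1/2}Y/(1+\theta_\delta^TY)$ is uniformly bounded, is centered, and converges in law to $\xi$. One market move changes $x_j$ by*
$$\Delta x_j=\sqrt\delta\,M_j(x)\zeta,\qquad \zeta=\frac{\xi_\delta}{1+\sqrt\delta\,x_1^T\xi_\delta}.$$
*The matrices $M_j$ are polynomials of degree at most two with bounded coefficients. On bounded sets,*
$$M_j=B_j(x_{j+1})+O(|x_{\le j}|)\quad(j<r),\qquad M_r=B_r(x_{r+1})+O(|x_{\le r}|)+o(1).$$
*The maps $B_j$ do not depend on $\delta$. They are linear and injective for $j<r$. The map $B_r$ is affine and does not vanish on $\mathcal Z$.*

So each block is shaken with a volatility set by the next one. We now define the limit problem. For $\eta\ge0$, let $\mathcal A_j$ act on the variable $y_j$ by
$$\mathcal A_jf=\tfrac12\operatorname{tr}\big(B_jB_j^T\nabla_j^2f\big),\qquad B_j=B_j(y_{j+1}),\quad 1\le j\le r,$$
except that for $\eta>0$ we set
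$$\mathcal A_1f=\eta^{-1}\mathbf E\big[f(y_1+\sqrt\eta\,B_1\xi,\,y_{>1})-f(y)\big].$$
Let $\mathcal C\subset\mathbf R^{m-1}$ be the unit ball of the norm dual to $\|\cdot\|$, in the coordinates $x$.

Let $\mathcal F$ be the set of families $f=(f_1,\dots,f_{r+1})$ of Borel functions with two properties. First, $f_j$ depends only on $(y_j,\dots,y_{r+1})$, is Lipschitz in $y_j$, and vanishes at $y_j=0$. Second,
$$p=(\nabla_1f_1,\dots,\nabla_{r+1}f_{r+1})\in\mathcal C\quad\text{almost everywhere.} \tag{4}$$
Let $\mathcal D$ be the set of smooth probability densities with compact support in $\{y:y_{r+1}\in\operatorname{int}\mathcal Z\}$. With $\mathcal A_j^*$ the adjoint of $\mathcal A_j$, define
$$T_\eta(\rho)=\sup_{f\in\mathcal F}\sum_{j=1}^r\int f_j\,\mathcal A_j^*\rho\,dy,\qquad \Phi(\eta)=\inf_{\rho\in\mathcal D}\Big\{\frac12\int|y_1|^2\rho\,dy+T_\eta(\rho)\Big\}. \tag{5}$$
The convex functional $T_\eta(\rho)$ is the limiting turnover needed to maintain the law $\rho$. The joint constraint (4) expresses the sharing of trades between scales.

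For $R>0$ set
$$a_j=R^{\,1-2^{r+1-j}},\qquad\text{so that}\qquad a_{r+1}=1,\quad a_{j+1}^2=Ra_j. \tag{6}$$
These are the widths to which a turnover of order $R$ can confine the blocks.

**Theorem 1** *Assume (1) and (A1)–(A3). Let $\alpha=1-1/(2^{r+1}-1)$ and $\beta=2^r/(2^{r+1}-1)$.*

*(i) As $\delta,\lambda\to0$ in any manner,*
$$\ell(\delta,\lambda)=(1+o(1))\,\lambda^\alpha\,\Phi(\delta\lambda^{-\beta}).$$

*(ii) The function $\Phi$ is finite, positive and continuous on $[0,\infty)$. The limit $\Phi_\infty=\lim_{\eta\to\infty}\eta^{1/2^r}\Phi(\eta)$ exists in $(0,\infty)$. In particular, $\ell\sim\Phi_\infty\lambda\,\delta^{-1/2^r}$ when $\delta\lambda^{-\beta}\to\infty$.*

*(iii) Suppose $\delta\lambda^{-\beta}\to\eta<\infty$, and let $\rho$ be within $\epsilon$ of the infimum in (5). Take $R=\lambda^{\alpha-1}$, and let $\mu$ be the law of $x=(a_jy_j)_j$ when $y$ has density $\rho$. Then the policy of Lemma 1 loses at most $(\Phi(\eta)+\epsilon+o(1))\lambda^\alpha$.*

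The trading interval and the law of $\xi$ enter only through the fastest scale. In particular $\Phi(0)$ does not depend on the law of $\xi$.

Now consider the Brownian market in which asset $i$ has return $\sigma_i^T(\theta\,dt+dW)$. A policy is an adapted process $A$ of cumulative dollar purchases, of finite variation, with $\sum_i(dA_i+\lambda\kappa_i|dA_i|)=0$. It must keep wealth positive and the portfolio in $\mathcal K$. Let $\ell(0,\lambda)$ be the loss in optimal expected growth rate.

**Theorem 2** *Under (A1) and (A2), $\ell(0,\lambda)\sim\Phi(0)\lambda^\alpha$ as $\lambda\to0$.*

## 4 Two and three asset markets

Let $m=2$, $\sigma_2=\sigma>0$, $\kappa=(0,1)$ and $\xi=\pm1$. This includes the sampled market of [10, Section 4]. Suppose the stock fraction $b^*=\theta/\sigma$ is neither $0$ nor $1$ and gives a portfolio interior to $\mathcal K$. Put $D=\sigma^2|b^*(1-b^*)|$.

Every $\gamma\ge0$ can be written uniquely as
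$$\gamma=\frac{n(n+1)(n-1+3t)}{12},\qquad n\in\{1,2,\dots\},\quad 0\le t<1.$$
Define
$$\Psi(\gamma)=\frac{n^2-1}{24}+\frac\gamma n-\frac{t^2}8 .$$

**Corollary 1** *In this market, as $\delta,\lambda\to0$ in any manner,*
$$\ell(\delta,\lambda)\sim\delta D^2\,\Psi\Big(\frac{\lambda}{\sigma D\delta^{3/2}}\Big).$$

The limit problem is solved by a no-trade interval whose length is $n-1+t$ market moves. For $\gamma\le1/2$ we have $\Psi(\gamma)=\gamma-\gamma^2/2$, while $\Psi(\gamma)\sim(12\gamma)^{2/3}/8$ for large $\gamma$. The second regime recovers the constant of [7]. The passage from exponent $1$ to exponent $2/3$ is consistent with the intermediate exponent fitted in [10].

Next take a bond, a stock and an inverse fund, with $(\sigma_i)=(0,1,-1)$ and $\kappa=(0,1,1)$. Let $\xi$ be any law allowed by (1). Suppose $\theta\notin\{0,\pm1\}$ and that
$$\big(1-\theta^2,\ \tfrac12\theta(1+\theta),\ -\tfrac12\theta(1-\theta)\big)$$
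is interior to $\mathcal K$. Then $r=2$, $\alpha=6/7$ and $\beta=4/7$.

**Corollary 2** *In this market, if $\delta\to0$ and $\lambda=o(\delta^{7/4})$, then*
$$\ell(\delta,\lambda)\sim|\theta(1-\theta^2)|\sqrt{\frac{\mathbf E|\xi|}{\pi}}\ \lambda\,\delta^{-1/4}.$$

The constant has a simple interpretation. An error in $x_1$ can be removed by buying one risky asset or by selling the other, and the two choices move $x_2$ in opposite directions. Choosing the one that moves $x_2$ toward zero gives mean reversion at no extra cost, and hence a Gaussian law.

For comparison, put $D=|\theta(1-\theta^2)|$. Keeping the rescaled $x_2$ uniform in a band $[-a,a]$ and paying for the two scales separately costs $a\mathbf E|\xi|/2+D^2/(2a)$. Even the best such band is worse by the factor $\sqrt\pi$.

## 5 Conclusion

The loss from small proportional costs is governed by one function $\Phi$, whatever the relative size of the cost and the trading interval. Redundant assets produce several scales, and these interact through the constraint (4).

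The results have limits. The discrete time returns are bounded and exactly linear in the factors. We exclude the borderline cases in which $\Pi_r(\theta)$ only touches the boundary of $\mathcal K$ or (A3) fails. We give no rate of convergence, and we have closed forms only in the cases of Section 4. Options have coefficients that change over time, so the model of [9] is not itself covered.

## Appendix

We use two published results.

- *Kantorovich–Rubinstein duality* [18]. For compactly supported laws, $\mathcal W(\mu,\nu)=\sup\int F\,d(\nu-\mu)$ over 1-Lipschitz $F$. By mollification it suffices to use smooth $F$ with $\nabla F\in\mathcal C$.
- *Fan's minimax theorem* [5]. Suppose a function is concave and continuous in $p$ on a compact convex set, and convex in $\rho$ on a convex set. Then $\inf_\rho\max_p=\max_p\inf_\rho$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

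### Proof of Lemma 1

Let $\xi_\delta$ be as in Lemma 2. It is centered by the first order condition for $\theta_\delta$. By (1) it is uniformly bounded and converges in law to $\xi$. We have
$$z^TX=(1+\theta_\delta^TY)(1+\sqrt\delta\,x_1^T\xi_\delta).$$
By (A1), for small $\delta$ some portfolio in $\mathcal K$ has $x_1=0$. Hence, uniformly on $\mathcal K$,
$$\delta g(\delta,0)-\mathbf E\log z^TX=(1+o(1))\,\delta|x_1|^2/2.$$
Equation (2) gives $\big|1-w-\lambda\|z-b\|\big|\le\lambda(1-w)\|z\|$, and so
$$-\log w(b,z)=(1+O(\lambda))\,\lambda\|z-b\|. \tag{7}$$

Under the stated policy every $z_n$ has law $\mu$, and $\mathbf E\|z_n-b_n\|=\mathcal W(\mu,\mu P)$ for $n\ge2$. This proves the last assertion and the upper bound.

For any policy, let $\mu_n$ be the average of the laws of $z_1,\dots,z_n$. Then $\mu_nP$ is the average of the laws of $b_2,\dots,b_{n+1}$. Pair $b_k$ with $z_k$ for $2\le k\le n$, and $b_{n+1}$ with $z_1$. This gives
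$$\mathcal W(\mu_n,\mu_nP)\le\frac1n\sum_{k\le n}\mathbf E\|z_k-b_k\|+\frac Cn,$$
and the lower bound follows. ∎

### Proof of Lemma 2

The properties of $\xi_\delta$ were shown above. With $v_i=\sigma_i-\theta_\delta$,
$$(z\circ X)(i)-z(i)=\sqrt\delta\,z(i)(v_i-x_1)^T\zeta .$$
These increments sum to zero. Therefore, for $j\le r$,
$$M_j=\sum_iz(i)\big(\varphi_j(\sigma_i)-\varphi_j(\theta_\delta)\big)v_i^T-x_jx_1^T. \tag{8}$$

Let $j<r$. On the points $\sigma_i$, expand the polynomial $(\varphi_j(s)-\varphi_j(\theta_\delta))(s-\theta_\delta)^T$ in the basis $1,\varphi_1,\dots,\varphi_{j+1}$. The coefficients are bounded. The top term, written $B_j(\varphi_{j+1}(s))$, is that of $\varphi_j(s)s^T$, so it does not depend on $\delta$.

By (A3), a polynomial of degree at most $r$ that vanishes at all $\sigma_i$ also vanishes at $\theta_\delta$. So the expansion holds at $\theta_\delta$ as well, where the left side is zero. Subtract this value and sum against $z(i)$ to get the formula for $M_j$. The entries of $\varphi_j(s)s^T$ span the polynomial functions of degree at most $j+1$ modulo those of degree at most $j$. Hence $B_j$ is injective.

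Define $B_r$ as the value of (8) on $\Pi_r(\theta)$, with $j=r$ and with $\theta$ in place of $\theta_\delta$. It is affine in $x_{r+1}$, and the formula for $M_r$ follows.

Suppose $B_r$ vanishes at $z\in\Pi_r(\theta)$. A polynomial $q$ of degree at most $r+1$ can be written as $q(\theta)+(s-\theta)^T\tilde q(s)$ with $\deg\tilde q\le r$. Expanding $\tilde q$ in our basis gives $\sum_iz(i)q(\sigma_i)=q(\theta)$. Thus $z\in\Pi_{r+1}(\theta)$, and $z\notin\mathcal K$ by (A2). ∎

### Proof of Theorem 1

Fix $K>0$. Consider a sequence, indexed by $n$, along which $R\to\infty$ and $\delta R^{2^r}\to\eta<\infty$. Put
$$y_j=\frac{x_j}{a_j},\qquad \eta_j=\frac{\delta R}{a_j},\qquad Z_j=\frac{M_j}{\sqrt{Ra_j}},\qquad\text{so that}\quad \Delta y_j=\sqrt{\eta_j}\,Z_j\zeta .$$
The following facts come from (6) and Lemma 2.

- We have $\eta_1\to\eta$, and $\eta_i/\eta_j=a_j/a_i\to0$ for $i>j$.
- For $j\le r$ we have $\sqrt\delta\le Ca_j/a_{j+1}$ and $\sqrt\delta R\le Ca_{j+1}$.
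- For every $j$ we have $\mathbf E\zeta=O(\sqrt\delta)=o(\sqrt{\eta_j})$.
- We have $Z_j\to B_j(y_{j+1})$ for $j\le r$, and $Z_{r+1}\to0$. These are polynomials of bounded degree in $y$, so they converge locally uniformly with all derivatives.

Define
$$\mathcal T_n(\mu)=\frac{\mathcal W(\mu,\mu P)}{\delta R},\qquad v_n(K)=\inf_\mu\Big\{\frac K2\int|y_1|^2d\mu+\mathcal T_n(\mu)\Big\},$$
$$\Gamma(K,\eta)=\inf_{\rho\in\mathcal D}\Big\{\frac K2\int|y_1|^2\rho\,dy+T_\eta(\rho)\Big\}.$$
Lemmas 3–5 will show that
$$v_n(K)\to\Gamma(K,\eta)\in(0,\infty). \tag{9}$$

We first record the dual form of $\Gamma$. For $\rho\in\mathcal D$ put $J_j=-\frac12B_jB_j^T\nabla_j\rho$ for $j\le r$, and $J_{r+1}=0$. When $\eta>0$, use instead
$$J_1(y)=\eta^{-1/2}\,\mathbf E\int_0^1B_1\xi\;\rho(y_1-t\sqrt\eta\,B_1\xi,\,y_{>1})\,dt .$$
Then $\mathcal A_j^*\rho=-\operatorname{div}_jJ_j$, so the sum in (5) equals $\int p^TJ\,dy$.

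A $\mathcal C$-valued field $p$ arises from some $f\in\mathcal F$ exactly when each $p_j$ is independent of $y_{<j}$ and has zero curl in $y_j$, in the sense of distributions. These fields form a convex weak-$*$ compact set. By the minimax theorem there is an $f\in\mathcal F$ such that
$$\frac K2\int|y_1|^2\rho\,dy+\sum_{j\le r}\int f_j\,\mathcal A_j^*\rho\,dy\ge\Gamma(K,\eta)\qquad\text{for all }\rho\in\mathcal D. \tag{10}$$

**Lemma 3** *Let $\mu_n$ be the law under which $y$ has density $\rho\in\mathcal D$. Then $\mu_n$ is carried by $\mathcal K$ for large $n$, and $\limsup\mathcal T_n(\mu_n)\le T_\eta(\rho)$.*

**Proof:** By (A1) and convexity, the points of $\Pi_r(\theta)$ with $x_{r+1}\in\operatorname{int}\mathcal Z$ are interior to $\mathcal K$. This gives the first claim.

Choose a smooth 1-Lipschitz $F_n$ with $(\delta R)^{-1}\int(PF_n-F_n)\,d\mu_n\ge\mathcal T_n(\mu_n)-1/n$. Put $p^n(y)=\nabla F_n(x)\in\mathcal C$.

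Expand $F_n(x+\Delta x)-F_n(x)$ by moving the blocks one at a time, in the order $r+1,r,\dots,1$. With this order, the faster blocks have not yet moved when block $j$ moves. The contribution of block $j$ is
$$\eta_j^{-1/2}\,\mathbf E\int_0^1\!\!\int p_j^n\big(y+\sqrt{\eta_j}\,e(y)\big)^Th(y)\,dy\,dt,$$
where
$$h=Z_j\zeta\rho,\qquad e=\Big(0,\ tZ_j\zeta,\ \big(\sqrt{\eta_i/\eta_j}\,Z_i\zeta\big)_{i>j}\Big).$$
Set $B_{r+1}=0$. The difference between $e$ and $(0,tB_j\xi_\delta,0)$ tends to zero in $C^2_{\rm loc}$, uniformly in $t$ and in the value of $\xi_\delta$. So $y\mapsto y+\sqrt{\eta_j}\,e$ is close to a shear, and it is a diffeomorphism near the support of $\rho$ for large $n$. After a change of variables, the contribution is $\int(p_j^n)^TJ_j^n\,dy$. Here $J_j^n$ is $\eta_j^{-1/2}$ times the image density of $h$, averaged over $t$ and $\xi_\delta$.

If $\eta_j\to0$, the image density is $h-\sqrt{\eta_j}\sum_k\partial_k(e_kh)+O(\eta_j)$, uniformly. Since $\mathbf Eh=o(\sqrt{\eta_j})$, we get $J_j^n\to-\frac12B_jB_j^T\nabla_j\rho$. If $j=1$ and $\eta>0$, the limiting shear has Jacobian one, and $J_1^n\to J_1$. The fields are bounded and have a common compact support. Thus $J^n\to J$ in $L^1$.

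Pass to a subsequence that attains the upper limit and along which $p^n$ converges weak-$*$ to some $p$. Each $p_j^n$ has zero curl in $y_j$. For $i<j$,
$$\nabla_ip_j^n=\frac{a_i}{a_j}(\nabla_jp_i^n)^T\to0$$
in distributions. Hence $p$ arises from an element of $\mathcal F$, and $\int(p^n)^TJ^n\to\int p^TJ\le T_\eta(\rho)$. ∎

**Lemma 4** *Let $\mu_n$ be laws on $\mathcal K$ for which $\int|y_1|^2d\mu_n$ and $\mathcal T_n(\mu_n)$ are bounded. Then for large $n$,*
$$\mu_n(|x_{\le j}|>t)\le Ca_j/t\qquad(t>0,\ j\le r). \tag{11}$$
*Moreover $\liminf\mathcal T_n(\mu_n)>0$.*

**Proof:** The function $F=(s^2+|x_{\le j}|^2)^{1/2}$ is convex, and its Lipschitz constant is bounded in $s$. Where $|x_{\le j}|\le s$, its first order Taylor remainder is at least $c\min\{|\Delta x_j|^2/s,\ |\Delta x_j|\}$. Also $\mathbf E\Delta x=O(\delta)$.

The vector $\zeta$ is bounded and its second moment matrix tends to $I$. Hence $|M_j\zeta|\ge c|M_j|$ with probability at least $c$. So if $|x_{\le j}|\le s$ and $|M_j|\ge ct$ on a set $E$, then
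$$\delta^{-1}(PF-F)\ge-C+c\min\{t^2/s,\ t/\sqrt\delta\}\,\mathbf 1_E. \tag{12}$$
Integration gives
$$\mu_n(E)\le C\big(\mathcal T_n(\mu_n)+R^{-1}\big)\Big(\frac{Rs}{t^2}+\frac{\sqrt\delta R}{t}\Big). \tag{13}$$

For $j=1$, (11) is Markov's inequality. Suppose it holds for some $j<r$. Take $s=ta_j/a_{j+1}$ and $E=\{|x_{\le j}|\le s,\ |x_{\le j+1}|>t\}$. Since $B_j$ is injective and $s/t\to0$, we have $|M_j|\ge ct$ on $E$. By (13), $\mu_n(E)\le Ca_{j+1}/t$. Also $\mu_n(|x_{\le j}|>s)\le Ca_{j+1}/t$. This proves (11) for $j+1$.

Finally take $j=r$, $t=1$, $s=C_1a_r$ and $E=\{|x_{\le r}|\le s\}$. By (11) we can fix $C_1$ so that $\mu_n(E)\ge1/2$. Since $B_r$ does not vanish on $\mathcal Z$, compactness gives $|M_r|\ge c$ on $E\cap\mathcal K$ for large $n$. Now (13) yields $\mathcal T_n(\mu_n)+R^{-1}\ge c$. ∎

**Lemma 5** *Under the hypotheses of Lemma 4,*
$$\liminf\Big\{\frac K2\int|y_1|^2d\mu_n+\mathcal T_n(\mu_n)\Big\}\ge\Gamma(K,\eta).$$

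**Proof:** Pass to a subsequence that attains the lower limit. By (11) we may assume that the laws of $y$ converge weakly to a law $\mu$. Under $\mu$ we have $y_{r+1}\in\mathcal Z$ and
$$\mu(|y|>t)\le C/t. \tag{14}$$

Let $f$ satisfy (10), and let $p$ be its field (4). We build from $f$ a single function $F$ that is almost 1-Lipschitz on all portfolios. Simply cutting off each $f_j$ would fail, because setting some coordinates to zero need not preserve $\mathcal C$.

Fix a small $\epsilon>0$. In Steps 1–4, constants do not depend on $\epsilon$, and $o(1)$ refers to $n\to\infty$ with $\epsilon$ fixed.

*Step 1: smoothing.* Let $U_1,\dots,U_{r+1}$ be independent, with smooth compactly supported densities, that of $U_{r+1}$ supported in $\operatorname{int}\mathcal Z$. Put
$$y_j^\epsilon=y_j+\epsilon^jU_j\quad(j\le r),\qquad y_{r+1}^\epsilon=y_{r+1}+\epsilon^{r+1}(U_{r+1}-y_{r+1}).$$
Let $f_j^\epsilon(y)=\mathbf Ef_j(y^\epsilon)$ and $p^\epsilon(y)=\mathbf Ep(y^\epsilon)$. If $y_{r+1}\in\mathcal Z$, the density of $y^\epsilon$ belongs to $\mathcal D$, and we may insert it in (10).

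The $j$-th integral is then an average over $y^\epsilon_{>j}$ of $\mathcal A_j$, taken with the matrix $B_j(y_{j+1}^\epsilon)$, applied to $f_j$ smoothed in $y_j$. That function has Hessian in $y_j$ at most $C\epsilon^{-j}$. For such a function, replacing a matrix $B$ by $B'$ changes $\mathcal A_j$ by at most $C\epsilon^{-j}(|B|+|B'|)|B-B'|$. For the difference operator this bound uses $\mathbf E\xi=0$. Since $|B_j(y^\epsilon_{j+1})-B_j(y_{j+1})|\le C\epsilon^{j+1}$, we obtain
$$\frac K2|y_1|^2+\sum_{j\le r}\mathcal A_jf_j^\epsilon(y)\ge\Gamma(K,\eta)-C\epsilon(1+|y|)\qquad(y_{r+1}\in\mathcal Z). \tag{15}$$

*Step 2: extension to the faster variables.* Fix $j\le r+1$ and $y_{>j}$. Let $H$ be the support function of the section $\{q:(q,p_{>j}(y_{>j}))\in\mathcal C\}$. By (4), for almost every $y_{>j}$ this section is nonempty and
$$f_j(v',y_{>j})-f_j(v,y_{>j})\le H(0,v'-v)\qquad\text{for all }v,v'.$$
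For $u=(u',u_j)$ of the same dimension as $x_{\le j}$, use McShane's formula [13]:
$$\tilde f_j(u,y_{>j})=\inf_v\big\{f_j(v,y_{>j})+H(u',u_j-v)\big\}.$$
This function is measurable, since rational $v$ suffice. It equals $f_j$ when $u'=0$. Subadditivity of $H$ shows that it is finite and Lipschitz in $u$, and that $(\nabla_u\tilde f_j,p_{>j})\in\mathcal C$ almost everywhere.

Smooth $\tilde f_j$ in $(u_j,y_{>j})$ as in Step 1, and mollify it in $u'$ on a scale $\epsilon_0$. Call the result $\tilde f_j^\epsilon$. As $\epsilon_0\to0$, its first two $u_j$-derivatives at $u'=0$ converge uniformly to those of $f_j^\epsilon$. We take $\epsilon_0$ so small, depending on $\epsilon$, that all the resulting errors below are at most $\epsilon$.

Define
$$Q_j(u,y_{>j})=(\nabla_u\tilde f_j^\epsilon,\ p_{>j}^\epsilon).$$
By convexity $Q_j\in\mathcal C$ for $j\le r$, and $Q_{r+1}$ is within $O(\epsilon)$ of $\mathcal C$. For $j\le r$, let $s_j(y_{>j})$ be the first $j$ blocks of $Q_{j+1}$ at $u=(0,y_{j+1})$. At that point
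$$Q_{j+1}=(s_j,p_{>j}^\epsilon)+O(\epsilon). \tag{16}$$
Put
$$g_j(u,y_{>j})=\tilde f_j^\epsilon(u,y_{>j})-\tilde f_j^\epsilon(0,y_{>j})-u^Ts_j(y_{>j}).$$
Then $|\nabla_ug_j|\le C$ and $|g_j|\le C|u|$.

*Step 3: gluing the scales.* Let $L_{r+1}=\epsilon^{-r}$ and $L_j=L_{j+1}^8$. Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\chi_j(u)=\chi(\log|u|/\log L_j)$. For $j\le r$ define
$$\Theta_j(u,y_{>j})=\chi_j(u)\prod_{j<i\le r}\chi_i(y_i),\qquad G_j=\Theta_jg_j.$$
Set $\Theta_0=0$ and $\Theta_{r+1}=1$. The test function is
$$F(x)=\tilde f_{r+1}^\epsilon(x)+\sum_{j\le r}a_j\,G_j(x_{\le j}/a_j,\ y_{>j}).$$

We bound $\nabla F$ on a fixed ball containing all portfolios before and after a market move. Each object with index $j$ is evaluated at $u=x_{\le j}/a_j$.

Differentiating the $j$-th term in $x_i$ with $i>j$ produces the factor $a_j/a_i=o(1)$. Next, $|g_j\nabla_u\Theta_j|\le C/\log(1/\epsilon)$. On the support of $\chi_j$ we have $x_{\le j}/a_{j+1}=o(1)$. Hence $\Theta_j\le\Theta_{j+1}+o(1)$, and by (16),
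$$\Theta_j\,(\nabla_ug_j,0)=\Theta_j\,(Q_j-Q_{j+1})+O(\epsilon)+o(1).$$
Summation by parts gives
$$\nabla F=\sum_{j=1}^{r+1}(\Theta_j-\Theta_{j-1})\,Q_j+O\Big(\frac1{\log(1/\epsilon)}\Big)+o(1).$$
The weights sum to one and are at least $-o(1)$. So the Lipschitz constant of $F$ is at most $1+C/\log(1/\epsilon)+o(1)$. Since $\mathcal T_n(\mu_n)$ is bounded,
$$\mathcal T_n(\mu_n)\ge\int\frac{PF-F}{\delta R}\,d\mu_n-\frac C{\log(1/\epsilon)}-o(1). \tag{17}$$

*Step 4: the cutoff errors.* In this step $G_j$ and $\Theta_j$ are restricted to $u=(0,y_j)$, and $y_{r+1}\in\mathcal Z$. Taylor's formula gives
$$\mathcal A_jG=\mathbf E\int_0^1(1-t)\,(B_j\xi)^T\,\nabla_j^2G\big(y_j+t\sqrt{\bar\eta_j}\,B_j\xi,\,y_{>j}\big)\,B_j\xi\,dt, \tag{18}$$
where $\bar\eta_1=\eta$ and $\bar\eta_j=0$ for $j\ge2$.

On the support of $\Theta_{j+1}$ we have $|B_j|\le CL_{j+1}^2$. Also
$$|\nabla\chi_j|\le C/L_j,\qquad |\nabla_j^2g_j|\le C\epsilon^{-r},\qquad \nabla_j^2(\chi_jg_j)=\chi_j\nabla_j^2g_j+O(1/L_j).$$
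Thus (18) and the choice of $\epsilon_0$ give
$$|\mathcal A_jG_j-\Theta_j\mathcal A_jf_j^\epsilon|\le CL_{j+1}^6\epsilon^{-r}/L_j+\epsilon\le C\epsilon .$$
The functions $\Theta_j$ and $\Theta_1$ differ only where $|y|>L_j$. By (14),
$$\int(\Theta_j-\Theta_1)\,|\mathcal A_jf_j^\epsilon|\,d\mu\le CL_{j+1}^4\epsilon^{-r}/L_j\le C\epsilon .$$
The same tail bound gives $\int\Theta_1d\mu\ge1-C\epsilon$ and $\int\Theta_1(1+|y|)\,d\mu\le C\log(1/\epsilon)$. Multiply (15) by $\Theta_1$ and integrate to get
$$\int\Big(\frac K2|y_1|^2+\sum_{j\le r}\mathcal A_jG_j\Big)d\mu\ge\Gamma(K,\eta)-C\epsilon\log(1/\epsilon). \tag{19}$$

*Step 5: passage to the limit.* Constants may now depend on $\epsilon$. We claim that $(PF-F)/(\delta R)$ is uniformly bounded on $\mathcal K$ and converges to $\sum_j\mathcal A_jG_j$, uniformly for bounded $y$.

The term $\tilde f_{r+1}^\epsilon$ contributes $O(1/R)$. The $j$-th term contributes only if $x$, or a possible value of $x+\Delta x$, satisfies
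$$|x_{\le i}|\le Ca_i\qquad(j\le i\le r). \tag{20}$$
We have $|\Delta x_{\le r}|\le C\sqrt\delta$, and $|\Delta x_{\le i}|\le C\sqrt\delta\,|x_{\le i+1}|$ for $i<r$. Downward induction on $i$ shows that in either case $x$ itself satisfies (20), with a larger constant.

On the set (20), the argument $\omega=(x_{\le j}/a_j,y_{>j})$ moves by $\sqrt{\eta_j}\,N\zeta$. The matrix $N$ is bounded and equals $(0,B_j(y_{j+1}),0)+o(1)$. The contribution of the $j$-th term is
$$\eta_j^{-1}\,\mathbf E\big[G_j(\omega+\sqrt{\eta_j}\,N\zeta)-G_j(\omega)\big].$$
Its linear Taylor term is $o(1)$, because $\mathbf E\zeta=o(\sqrt{\eta_j})$. The remainder is bounded, and it converges to (18) uniformly for bounded $y$. This proves the claim.

By tightness and the claim, the integral in (17) tends to $\int\sum_j\mathcal A_jG_j\,d\mu$. Also $\liminf\int|y_1|^2d\mu_n\ge\int|y_1|^2d\mu$. Combine (17) with (19) and let $\epsilon\to0$. ∎

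**Completion of the proof.** Lemma 3 gives $\limsup v_n(K)\le\Gamma(K,\eta)<\infty$. Lemmas 4 and 5, applied to near minimizers, give the matching lower bound and positivity. This proves (9).

The function $\Phi=\Gamma(1,\cdot)$ is continuous. To see this, let $\eta^{(k)}\to\eta$. By (9) we can choose $R_k\ge k$ and $\delta_k$ so that $\delta_kR_k^{2^r}$ is within $1/k$ of $\eta^{(k)}$ and the corresponding value $v(1)$ is within $1/k$ of $\Phi(\eta^{(k)})$. Now apply (9) to this new sequence.

From (3),
$$V(\delta,\lambda)=\lambda R\,v_n(K)\qquad\text{with }K=a_1^2/(\lambda R). \tag{21}$$
If $\delta\lambda^{-\beta}\to\eta<\infty$, take $R=\lambda^{\alpha-1}$. Then $K=1$ and $\delta R^{2^r}=\delta\lambda^{-\beta}$. Lemma 1 and (9) prove (i) along this sequence. Lemmas 1 and 3 prove (iii).

Now suppose $t_n=\delta\lambda^{-\beta}\to\infty$. Take $R=\delta^{-1/2^r}$. Then $\eta=1$ and $a_1=\delta R$, and (21) holds with $K_n=t_n^{1/\beta}\to\infty$. By monotonicity in $K$,
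$$\liminf v_n(K_n)\ge\Gamma_\infty:=\sup_K\Gamma(K,1)>0.$$

For the reverse bound, take $\mu_n$ from Lemma 3 and replace $x_1$ by zero. The new law is still carried by $\mathcal K$ for large $n$. The map $z\mapsto z\circ X$ is uniformly Lipschitz, so $\mathcal T_n$ increases by at most $C\int|y_1|\rho$, with $C$ independent of $\rho$. Since $C|y_1|\le K|y_1|^2/2+C^2/(2K)$, we get for every $K$
$$\limsup v_n(K_n)\le\Gamma(K,1)+C^2/(2K).$$
Therefore $\Gamma_\infty<\infty$ and $v_n(K_n)\to\Gamma_\infty$. By Lemma 1, $\ell\sim\Gamma_\infty\lambda\delta^{-1/2^r}$.

Finally, fix $t>0$ and take $R=t^{-1/2^r}$. In the definition of $\Phi(t)$, substitute $y_j=a_jy_j'$ and $f_j=a_jf_j'$. This preserves $\mathcal D$ and $\mathcal F$, and it turns $T_t$ into $R\,T_1$. Hence
$$\Phi(t)=t^{-1/2^r}\,\Gamma(t^{1/\beta},1).$$
So $\Phi_\infty=\Gamma_\infty$. This proves (ii), and also (i) when $t_n\to\infty$. Every sequence has a subsequence of one of the two kinds considered, so (i) holds in general. ∎

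### Proof of Theorem 2

Use the coordinates $x$ with $\theta_\delta=\theta$. Itô's formula gives
$$dx=M(x)(dW-x_1dt)+dL,$$
where $M$ stacks the matrices $M_j$ and $L$ records the trades. Let $\mathcal L$ be the generator without trading.

Let $S$ be wealth, and let $\Xi$ be the cumulative reduction of $\log S$ due to costs. For continuous trades, $d\Xi=\lambda\|dA\|/S$ and the portfolio changes by $dA/S+b\,d\Xi$. For jumps we have (7). In both cases $d\Xi=(1+O(\lambda))\lambda\|dL\|$. Up to a factor $1+O(\lambda)$, the loss of a policy is therefore
$$\limsup_{T\to\infty}\frac1T\,\mathbf E\int_0^T\Big(\frac12|x_1|^2dt+\lambda\|dL\|\Big).$$

Take $R=\lambda^{\alpha-1}$. Put $\mathcal T^0(\mu)=R^{-1}\sup\int\mathcal LF\,d\mu$, over smooth $F$ that are 1-Lipschitz on $\mathcal K$.

We compare with the discrete market $Y=\sqrt\delta\,\xi/(1-\sqrt\delta\,\theta^T\xi)$, where $\xi$ is uniform on $\{\pm1\}^d$. It satisfies (1) and has $\theta_\delta=\theta$, so (A3) holds. For fixed smooth $F$,
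$$(PF-F)/\delta\to\mathcal LF\quad\text{uniformly on }\mathcal K\text{ as }\delta\to0. \tag{22}$$

*Lower bound.* Let $\mu$ be a weak limit of the expected occupation laws of a policy. Itô's formula shows that the turnover along the same horizons is at least $R\,\mathcal T^0(\mu)$. So the loss is at least
$$(1+O(\lambda))\,\lambda^\alpha\Big\{\frac12\int|y_1|^2d\mu+\mathcal T^0(\mu)\Big\}.$$
Lemmas 4 and 5 use the dynamics only through (12) and the claim in Step 5. By (22), inequality (12) passes to $\mathcal L$. With $\eta=0$, the function $F$ of Step 3 depends on $R$ and $\epsilon$ but not on $\delta$. Choosing $\delta$ small enough for each $R$ shows that the claim in Step 5 also holds for $\mathcal LF/R$. Both lemmas therefore apply to $\mathcal T^0$, and $\liminf\lambda^{-\alpha}\ell(0,\lambda)\ge\Phi(0)$.

*Upper bound.* Let $\mu$ be the law in Lemma 3. For fixed $R$, (22) gives
$$\mathcal T^0(\mu)\le\liminf_{\delta\to0}\mathcal W(\mu,\mu P)/(\delta R).$$
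Lemma 3, with $\delta\to0$ fast enough, then yields $\limsup_{R\to\infty}\mathcal T^0(\mu)\le T_0(\rho)$.

Now fix $R$. End each period after time $\tau$, or earlier if $W$ has moved by $\tau^{1/3}$. Let $P'$ be the resulting transition kernel. At the end of each period, transport $\mu P'$ optimally to $\mu$. For small $\tau$ the portfolio stays in $\mathcal K$, and the mean period length is $\tau+o(\tau)$.

The density of $z\circ X$, with $z\sim\mu$, is smooth in $\log X$. The first two moments of $\log X$ agree with their unstopped values up to $o(\tau)$, and its third absolute moment is $O(\tau^{3/2})$. Taylor's formula gives $\mu P'=\mu+\tau\mathcal L^*\mu+o(\tau)$ in total variation. Hence $\mathcal W(\mu,\mu P')/\tau\to R\,\mathcal T^0(\mu)$.

The period lengths are IID, and the period costs are stationary and bounded. So as $\tau\to0$, the loss of this policy is asymptotically at most $(1+O(\lambda))\lambda^\alpha\{\frac12\int|y_1|^2\rho+\mathcal T^0(\mu)\}$. Let $\lambda\to0$ and minimize over $\rho$. ∎

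### Proof of Corollary 1

Here $r=1$, the block $x_2$ is empty, $|B_1|=D$, and $\|\Delta x\|=|\Delta x_1|/\sigma$. Measure $x_1$ in units of $\sqrt\delta D$, and put $\gamma=\lambda/(\sigma D\delta^{3/2})$. Then $\lambda^\alpha\Phi(\delta\lambda^{-\beta})$ equals $\delta D^2$ times
$$\inf_\mu\Big\{\frac12\int x^2d\mu+\gamma\,\mathcal W(\mu,\mu P)\Big\}, \tag{23}$$
where $P$ is now the simple random walk and distance is Euclidean. We may use all compactly supported laws, because mollifying $\mu$ does not increase $\mathcal W(\mu,\mu P)$.

Let $a=(n-1+t)/2$. Almost every translate of $\mathbf Z$ has $k\in\{n-1,n\}$ points in $[-a,a]$. Let $e$ be the midpoint of its two nearest points on either side of this interval. Then $|e|\le t/2$ if $k=n$, and $|e|\le(1-t)/2$ if $k=n-1$. In both cases
$$k(k-1+6|e|)\le\frac{12\gamma}{k+1}\le(k+2)(k+3-6|e|).$$
With $A=2\gamma/(k+1)+e^2+k(k+2)/12$, these inequalities say
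$$(k/2+|e|)^2\le A\le(k/2+1-|e|)^2 .$$

Define $h$ on this lattice by $h=-\gamma$ far to the left and
$$h(u+\tfrac12)-h(u-\tfrac12)=(A-u^2)^+.$$
Only the midpoints $u=e-k/2,\dots,e+k/2$ contribute, and their increments sum to $2\gamma$. Thus $|h|\le\gamma$, and $h=\gamma\operatorname{sign}x$ outside $[-a,a]$. Moreover
$$x+Ph-h=\tfrac12\big[\max\{A,(x+\tfrac12)^2\}-\max\{A,(x-\tfrac12)^2\}\big].$$
This is zero on $[-a,a]$, nonnegative to the right of it, and nonpositive to the left.

Let $F'=h$. Then $x^2/2+PF-F$ equals its minimum throughout $[-a,a]$. Since $F$ is $\gamma$-Lipschitz, that minimum is a lower bound for (23). It is attained by the rule that projects onto $[-a,a]$, because $F$ has slope $\pm\gamma$ outside the interval.

A stationary law of this rule puts mass $i/(n(n+1))$ at each of $\pm(a-n+i)$, for $1\le i\le n$. Its second moment and mean trade are
$$\frac{n^2-1}{12}+\frac{t(n-1)}6+\frac{t^2}4\qquad\text{and}\qquad\frac{n+1-t}{n(n+1)}.$$
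Substitution gives $\Psi(\gamma)$. ∎

### Proof of Corollary 2

Take $\varphi_2(s)=s^2$. Then $B_1(y_2)=y_2$ and $|B_2|=D=|\theta(1-\theta^2)|$. The norm is $\max\{|\Delta x_1|,|\Delta x_2|\}$, so $\mathcal C=\{|p_1|+|p_2|\le1\}$. Put $k=\mathbf E|\xi|$ and $c_*=D\sqrt{k/\pi}$. We must show that $\Gamma(K,1)\to c_*$ as $K\to\infty$.

For $f\in\mathcal F$ we have $\mathcal A_1f_1\le(1-|f_2'|)\,k|y_2|$. So for a product density $\rho=\rho_1(y_1)\rho_2(y_2)$,
$$T_1(\rho)\le\int\max\big\{k|y|\rho_2(y),\ \tfrac12D^2|\rho_2'(y)|\big\}\,dy.$$
For the Gaussian density proportional to $e^{-ky^2/D^2}$, the two entries are equal and the integral is $c_*$. Approximate this density by smooth cutoffs and concentrate $\rho_1$ at zero. This gives $\Gamma(K,1)\le c_*$.

For the lower bound put
$$h(y)=e^{ky^2/D^2}\operatorname{erfc}\big(\sqrt k\,|y|/D\big)\in(0,1].$$
Take $f_1=h(y_2)|y_1|$ and $f_2'(y)=(1-h(y))\operatorname{sign}y$. This family lies in $\mathcal F$, and $f_2'$ is Lipschitz because $h(0)=1$. Direct calculation gives
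$$\mathcal A_2f_2=c_*-k|y_2|h(y_2),\qquad \mathcal A_1f_1\ge k|y_2|h(y_2)-2|y_1| .$$
Hence $Ky_1^2/2+\mathcal A_1f_1+\mathcal A_2f_2\ge c_*-2/K$, and so $\Gamma(K,1)\ge c_*-2/K$. Theorem 1(ii) completes the proof. ∎
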